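# Online maximum k-coverage: a counterexample, and ratio 1/3 with randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online maximum $k$-coverage, sets arrive one at a time, at most $k$ of them can be kept, and a discarded set is lost for good. The main theorem of a 2010 report by Ausiello, Boria, Giannakos, Lucarelli and Paschos states that a certain deterministic swapping algorithm is asymptotically $\frac13$-competitive. We show that this statement is false: for every choice of its parameter, the algorithm has asymptotic ratio at most $0.3178\ldots$. We then give short proofs of two replacements. A deterministic queue with one counter attains the known asymptotic ratio $0.3178\ldots$. A randomized algorithm attains $\frac13$ in expectation for every $k$, also with weighted elements, provided that the input is fixed in advance and one real number can be stored per element seen. We do not settle whether some deterministic algorithm attains $\frac13$.

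## 1 Introduction

An instance of *maximum $k$-coverage* (MkC) consists of an integer $k$ and finitely many subsets of a finite universe $E$. The goal is to choose $k$ of them with the largest possible union. In WEIGHTED MkC, every element $u$ has a weight $w(u)\ge 0$, and the union is measured by its weight.

We use the online model of Ausiello et al. [1]. The sets are released one by one, with the weights of their elements, and their number is unknown. The algorithm holds at most $k$ sets. It may delete a stored set to make room for the new one, but it never recovers a set that it has rejected or deleted.

Saha and Getoor [10] obtained the ratio $\frac14$ in this model, and the same ratio is known for all monotone submodular objectives [3, 5]. Theorem 1 of [1] asserts an asymptotic ratio of $\frac13$ for a specific algorithm, called ALGORITHM MkC$(x)$. Theorem 2 of [1] concludes that WEIGHTED MkC can be solved within that ratio. The later journal version [2] claims only a ratio tending to $\frac14$.

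The best established asymptotic ratio that we know of is
$$\rho=\max_{c>0}\frac{1-e^{-c}}{1+c}=0.3178\ldots,$$
where the maximum is attained at $c=1.146\ldots$. It is due to Chan et al. [6] and holds for monotone submodular objectives. They also prove that, for such objectives, $\rho$ is asymptotically optimal among deterministic algorithms that accept an item only when their value strictly increases. Their algorithm remembers all items ever accepted. Spaeh, Ene and Nguyen [11] reach $\rho$ while storing $O(k)$ items. Kuhnle [9] reaches $\frac12(1-\frac1e)\approx0.316$ by returning the last $k$ accepted items, and stores $O(k\log k)$ items.

Theorem 1 of [1] cannot be proved as stated, and we refute it in Section 2.1. The instance is an explicit, unweighted example of the barrier of [6].

In Section 2.2 we keep determinism and lower the constant to $\rho$. The guarantee is that of [6, 11], and the proof takes a few lines.

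In Section 2.3 we keep the constant $\frac13$ and give up determinism. We obtain the conclusion of Theorem 2 of [1] for every $k$, in expectation, against an oblivious adversary. Besides its $k$ sets, the algorithm stores one real number per element seen. To our knowledge, no ratio above $\rho$ had been established for large $k$, even with randomization.

We use the following notation. For $X\subseteq E$, $w(X)$ is the weight of $X$; in the unweighted problem all weights are 1. For a collection $A$ of sets, $m(A)$ is the weight of its union. An element is *private* to $Q\in A$ if $Q$ is the only set of $A$ containing it. We write $SOL$ for the final value of the algorithm, $A^*$ for an optimal solution, and $OPT=m(A^*)$.

The *competitive ratio* is the infimum of $SOL/OPT$ over all instances with $OPT>0$. For a randomized algorithm, $SOL$ is replaced by its expectation. The adversary is then *oblivious*: the sets and their order do not depend on the random choices.

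Our algorithms may use fewer than $k$ sets, and one of them may abandon several sets at once. If exactly $k$ sets and single swaps are required, it suffices to keep unused sets until their place is needed. This can only increase $SOL$.

## 2 Maximum k-coverage

### 2.1 A negative result

We first recall ALGORITHM MkC$(x)$ of [1], where $x>0$. It keeps the first $k$ sets. When it holds $A$ and a set $P$ is released, it finds a set $Q\in A$ with the fewest private elements. It replaces $Q$ by $P$ if and only if
$$m(A\cup\{P\}\setminus\{Q\})>\left(1+\frac1x\right)m(A). \tag{1}$$

**Proposition 1.** *Let $k\ge2$ and $1\le J\le k$ be integers, let $x>0$, and put $\beta=(1+\frac1x)^{-k}$. On unweighted instances, the competitive ratio of ALGORITHM MkC$(x)$ is at most $1/R$, where*
$$R=\frac{1-\beta^J+(k-J)/x}{1-\beta}.$$
*Consequently, however $x$ is chosen as a function of $k$, the ratio is at most $\rho+o(1)$ as $k\to\infty$.*

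*Proof.* Fix a rational $s>1+\frac1x$. Release pairwise disjoint sets $S_1,\dots,S_{Jk}$ with $|S_i|=Ms^i$, where $M$ is large and makes all these sizes integral. For $j=1,\dots,J$, immediately after $S_{jk}$, also release
$$B_j=S_{(j-1)k+1}\cup\dots\cup S_{jk}.$$

Suppose that the algorithm holds $S_{i-k+1},\dots,S_i$. Then $Q=S_{i-k+1}$. Replacing $Q$ by $S_{i+1}$ multiplies the value by $s$, so $S_{i+1}$ is accepted. Each $B_j$ is rejected, since it is the union of the sets held when it arrives.

The algorithm thus ends this phase with the last $k$ sets $S_i$. Let $V$ be their value and $q$ the size of the smallest one. Now release $k-J$ pairwise disjoint sets of new elements, each of size $\lfloor q+V/x\rfloor$. None of them satisfies (1), so $SOL=V$.

These $k-J$ sets and $B_1,\dots,B_J$ form a feasible solution. Let $M\to\infty$, and then let $s$ decrease to $1+\frac1x$. We get
$$\frac{\sum_i|S_i|}{V}\to\frac{1-\beta^J}{1-\beta},\qquad 
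\frac{\lfloor q+V/x\rfloor}{V}\to\frac{\beta}{x(1-\beta)}+\frac1x=\frac1{x(1-\beta)},$$
which proves the first assertion.

For the second, let $k\ge16$ and $J=\lfloor\sqrt k\rfloor$. If $\beta\ge0.9$, then $R\ge1+\beta+\beta^2+\beta^3>3.4>1/\rho$. Otherwise put $c=\ln(1/\beta)\le k/x$ and $\varepsilon_k=\max\{0.9^J,J/k\}$. Then
$$R\ge(1-\varepsilon_k)\frac{1+c}{1-e^{-c}}\ge\frac{1-\varepsilon_k}{\rho},$$
and $\varepsilon_k\to0$. $\square$

For example, $k=x=100$ and $J=4$ already give $R>3.07$.

The instance also locates the error in [1]. That proof charges a rejected optimal set with at most $m(A)/x$ elements outside the current solution $A$. The failure of (1) gives only the bound $q+m(A)/x$, where $q$ is the number of private elements of $Q$. The last $k-J$ sets above attain this larger bound, up to rounding.

### 2.2 A deterministic algorithm

ALGORITHM MkC-Q keeps the last $k$ accepted sets in a queue. This idea, and the geometric growth used in its analysis, are Kuhnle's [9]. Our only change is to measure gains against the queue and to add them up in a counter, which makes it unnecessary to remember deleted sets.

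**ALGORITHM MkC-Q$(c)$**

1. Let $A$ be an empty queue and let $W=0$.
2. For each released set $P$:
   - let $g=m(A\cup\{P\})-m(A)$;
   - if $g>cW/k$, append $P$ to $A$ and add $g$ to $W$;
   - if $|A|>k$, delete the oldest set of $A$.

**Theorem 1.** *For every $k\ge1$ and $c>0$, ALGORITHM MkC-Q$(c)$ has competitive ratio at least*
$$\frac{1-(1+c/k)^{-k}}{1+c}$$
*for WEIGHTED MkC. For $c=1.146\ldots$, this bound tends to $\rho$ as $k\to\infty$.*

*Proof.* Suppose that $N$ sets are accepted. Let $G_j$ be the part of the $j$-th accepted set that the queue did not cover on its arrival. Put $W_j=w(G_1)+\dots+w(G_j)$, with $W_j=0$ for $j\le0$.

The union $U$ of the accepted sets equals $\bigcup_jG_j$, so $w(U)\le W_N$. Every rejected set has weight at most $cW_N/k$ outside $U$. Hence $OPT\le(1+c)W_N$.

The parts $G_j$ of the sets in the final queue are pairwise disjoint, because each of these sets was in the queue when the later ones arrived. Moreover, every acceptance gives $W_j\ge(1+c/k)W_{j-1}$. Hence
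$$SOL\ge W_N-W_{N-k}\ge\left(1-(1+c/k)^{-k}\right)W_N.\qquad\square$$

### 2.3 A randomized algorithm

We now view the memory as $k$ independent random slots, each holding at most one set. Several slots may hold the same set. For every element $u$ seen so far, the algorithm stores a number $z_u$ such that each slot covers $u$ with probability $z_u/k$. Unseen elements have $z_u=0$. Progress is measured by
$$F(z)=\sum_{u}w(u)\left(1-e^{-z_u}\right).$$
A released set overwrites slots at a constant rate, until its marginal value has fallen to $\frac{3}{2k}F$.

The ingredients have precedents. A threshold proportional to the current value is used in [1, 3]. Working with a smooth extension of the objective is the approach of continuous greedy [4], and fractional acceptance with online random rounding appears in [6]. Our update is a Frank–Wolfe step [7]. Fu, Zhang and Tao [8] use the extension $F$, with replacement of independently sampled entries, in a model where discarded sets may return.

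**ALGORITHM MkC-S**

1. Start with $k$ empty slots and $z=0$.
2. For each released set $P$:
   - for $t\ge0$, define $z^t_u=e^{-t}z_u+k(1-e^{-t})\mathbf 1_P(u)$;
   - let $d$ be the least $t\ge 0$ such that
   $$k\sum_{u\in P}w(u)e^{-z^t_u}\le\tfrac32F(z^t); \tag{2}$$
   - overwrite each slot by $P$, independently, with probability $1-e^{-d}$;
   - set $z=z^d$.

We assume exact real arithmetic and make no claim about running time. The existence of $d$ is shown in the proof.

**Theorem 2.** *For every $k\ge1$ and every instance of WEIGHTED MkC whose sets and release order are fixed in advance, ALGORITHM MkC-S satisfies $\mathbb E[SOL]\ge\frac13OPT$. It stores at most $k$ sets and one real number per element seen.*

*Proof.* Define
$$h(y)=\tfrac32(1-e^{-y})-ye^{-y}\qquad(y\ge0).$$
This function is increasing, since $h'(y)=(y+\frac12)e^{-y}$. Also $h(y)\ge\frac12(1-e^{-y})$, since $ye^{-y}\le1-e^{-y}$.

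Along the path $z^t$ we have $z_u'=k\mathbf 1_P(u)-z_u$. So, as long as (2) fails,
$$F'=k\sum_{u\in P}w(u)e^{-z_u}-\sum_uw(u)z_ue^{-z_u}>\sum_uw(u)h(z_u)\ge\tfrac12F. \tag{3}$$
If (2) never held, $F$ would become positive and then grow exponentially. This is impossible because $F\le w(E)$. By continuity, $d$ therefore exists.

Place the intervals $[0,d]$ of the successive sets end to end, forming one time interval $[0,T]$. Write $z_u(t)$ and $F(t)$ for the values at time $t$.

The durations $d$ depend only on the input, so the slots are independent. By induction on the releases, each slot covers $u$ with probability $z_u/k$. Thus
$$\mathbb E[SOL]=\sum_uw(u)\left(1-\left(1-\frac{z_u(T)}k\right)^k\right)\ge F(T),$$
and it remains to prove $OPT\le3F(T)$.

Integrating (3) gives $F(t)\le e^{-(T-t)/2}F(T)$ for all $t\le T$. It also gives
$$\sum_uw(u)\int_0^Th(z_u(t))\,dt\le F(T). \tag{4}$$

Let $O$ be the union of the sets of $A^*$. Assign each $u\in O$ to one set of $A^*$ containing it, and let $t_u$ be the time at which the processing of that set ends. Put
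$$p_u=e^{(T-t_u)/2}\,e^{-z_u(t_u)}.$$
By (2) and the bound on $F(t)$, the elements assigned to any one set contribute at most $\frac3{2k}F(T)$ to $\sum w(u)p_u$. Hence
$$\sum_{u\in O}w(u)p_u\le\tfrac32F(T). \tag{5}$$

We shall show that every $u\in O$ satisfies
$$1\le\left(1-e^{-z_u(T)}\right)+p_u+\tfrac12\int_0^Th(z_u(t))\,dt. \tag{6}$$
Multiplying by $w(u)$, summing over $O$, and using (4) and (5), we then obtain
$$OPT\le F(T)+\tfrac32F(T)+\tfrac12F(T)=3F(T).$$

Inequality (6) rests on the following fact of calculus.

**Claim 1.** *If $0<a\le b$, then*
$$e^{-a}\le e^{-b}\sqrt{b/a}+\frac12\int_a^b\frac{h(y)}y\,dy.$$

*Proof.* Put $\theta=2.1$. The derivative $h'$ starts at $\frac12$, increases, and then decreases to 0. So $h(y)-y/2$ first increases and then decreases. It vanishes at 0, and it is positive at $\theta$ because $h(\theta)=1.059\ldots$. As $h$ is increasing,
$$h(y)\ge\tfrac12\min\{y,\theta\}\qquad(y\ge0). \tag{7}$$

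Write $p=e^{-b}\sqrt{b/a}$, and let $D(a,b)$ be the right side of the claim minus its left side. We have $D\ge0$ in each of the following cases.

- If $b\le\frac12$, then $p\ge e^{-a}$, because $\sqrt y\,e^{-y}$ increases on $(0,\frac12]$.
- If $a\ge\theta$, then $h(y)/(2y)\ge\theta/(4y)\ge e^{-y}$ on $[a,b]$, and $p\ge e^{-b}$.
- If $a\le\theta$ and $b\ge16$, the integral term is at least $\frac\theta4\ln(16/\theta)>1$.
- If $\frac12\le b\le16$ and $a\le\frac12e^{-32}$, then $p\ge1$.

Suppose that $D$ takes a negative value. These cases confine its negative values to a compact subset of the domain, and $D(a,a)=0$. So $D$ has a negative minimum at a point with $0<a<b$, $a<\theta$ and $b>\frac12$. Both partial derivatives vanish there, which gives
$$p=2ae^{-a}-h(a),\qquad p=\frac{h(b)}{2b-1}. \tag{8}$$

The first expression equals $(3a+\frac32)e^{-a}-\frac32$. It is largest at $a=\frac12$, so $p\le3e^{-1/2}-\frac32<0.32$. If $b\le\theta$, the second expression and (7) would give $p\ge b/(4b-2)\ge2.1/6.4>0.32$. Therefore $b>\theta$, and $p\ge\theta/(4b-2)$.

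The first equation of (8), together with (7), also gives
$$e^{-a}+\frac a4+\frac p2\le(1+a)e^{-a}\le1.$$
Bounding the integral by (7), we obtain
$$\begin{aligned}
D&\ge p-e^{-a}+\frac{\theta-a}4+\frac\theta4\ln\frac b\theta\\
&\ge\frac32p-1+\frac\theta4\left(1+\ln\frac b\theta\right)\\
&\ge\frac\theta4\left(\frac3{2b-1}+1+\ln\frac b\theta\right)-1.
\end{aligned}$$
On $b>\frac12$, the last bracket is smallest when $(2b-1)^2=6b$, that is, at $b=(5+\sqrt{21})/4$. Its value there exceeds $1.92$. Hence $D>0.525\cdot1.92-1>0$, a contradiction. $\square$

We can now prove (6). Fix $u\in O$ and let $b=z_u(t_u)$. If $b=0$, then $p_u\ge1$ and (6) holds.

Otherwise let $a=be^{-(T-t_u)}$, so that $p_u=e^{-b}\sqrt{b/a}$. Since $z_u'\ge-z_u$, we have $z_u(t)\ge be^{-(t-t_u)}$ for all $t\in[t_u,T]$. As $h$ is nonnegative and increasing, it follows that
$$e^{-z_u(T)}\le e^{-a}\qquad\text{and}\qquad\int_0^Th(z_u(t))\,dt\ge\int_{t_u}^Th\left(be^{-(t-t_u)}\right)dt=\int_a^b\frac{h(y)}y\,dy.$$
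Claim 1 now yields (6), and the theorem follows. $\square$

## 3 Conclusions

The algorithm of [1] is not asymptotically $\frac13$-competitive for any choice of its parameter. A deterministic queue attains the asymptotic ratio $0.3178\ldots$. Random slots, with one stored number per element, attain $\frac13$ for every $k$ against an oblivious adversary.

We have neither proved nor refuted the deterministic reading of Theorem 2 of [1], namely that some deterministic algorithm is asymptotically $\frac13$-competitive. The barrier of [6] suggests that such an algorithm must sometimes accept a set that brings no immediate gain.
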